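# Critical time horizons for sparse graphon control with power-law spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed time horizon, the sparse optimal control of a graphon system is asymptotically optimal for finite networks that converge to it, as shown by Ikeda and Nagahara. This paper determines how fast the horizon may grow. Let $\varepsilon$ bound the model error, with the network error measured in operator norm. Let the initial state differ from its limit by at most $\varepsilon^{1-o(1)}$, and suppose that the limit problem has bounded cost with unsaturated inputs. Feedforward control then remains valid only up to a horizon of order $\log(1/\varepsilon)$. We prove two results about longer horizons.

(i) Suppose that the positive eigenvalues of the graphon are separated and asymptotic to $ak^{-s}$, and that there is one input, whose coefficients on these modes are nonzero and decay subexponentially. Then there is a sharp critical horizon $(\log(1/\varepsilon))^{1+s}/(\kappa_sa)$, with $\kappa_s$ explicit. Below it, a bang-off-bang feedback designed on the graphon is asymptotically optimal. Above it, for a suitable initial error, the cost of every admissible control diverges.

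(ii) For such spectra and $m$ inputs, the best horizon over all choices of input vectors has order $m^s(\log(1/\varepsilon))^{1+s}$.

For the three-input threshold network of Ikeda and Nagahara, we find the exact critical horizon $5.64\ldots\times(\log(1/\varepsilon))^2$.

## I. Introduction

Controllers for large networks have to work with few actuators, a limited activation time, and an inexact description of the network. Sparse optimal control deals with the activation time by penalizing the length of the support of the input [2]. Graphon control deals with the inexact description by replacing the network with a graph limit [3].

Ikeda and Nagahara [1] combined the two approaches for linear systems with finitely many bounded inputs. Their approximation theorem [1, Theorem 5] states that the optimal values of the networks converge to that of the graphon system, and that the graphon control is asymptotically optimal. The horizon $T$ is fixed, and the estimates in the proof grow exponentially with $T$. State feedback is proposed there as future work. The approximation results in [3] and the continuity result in [4] also concern fixed horizons. Long horizons are treated in [5], for a linear-quadratic mean field model in which each agent has its own control.

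With finitely many inputs, long horizons meet an obstruction. A graphon may have infinitely many unstable modes, and such systems cannot be exponentially stabilized by finitely many inputs (see [6]). In finite dimensions, clustered eigenvalues are known to force a large control energy [7], [8]. These facts do not tell us when the approximation breaks down. Most of the unstable modes grow very slowly and need not be controlled, but they are excited by the control of the faster ones.

This paper finds the breakdown time for power-law spectra. Write $L=\log(1/\varepsilon)$, where $\varepsilon$ bounds the model error, and let $\rho_1$ be the largest eigenvalue of the graphon. For one input, under Assumptions 1–4 below, there are three regimes.

| Horizon, to leading order | Outcome for initial errors of size $\varepsilon^{1-o(1)}$ |
|---|---|
| below $L/\rho_1$ | The feedforward control of [1] is asymptotically optimal. |
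| between $L/\rho_1$ and $L^{1+s}/(\kappa_sa)$ | Each feedforward control fails for some initial error. A feedback designed on the graphon is asymptotically optimal. |
| above $L^{1+s}/(\kappa_sa)$ | For some initial error, the optimal value of the network diverges, while that of the graphon stays bounded. |

The last line applies even to controllers that know the network and its initial state exactly. We also find the optimal order for $m$ inputs, and the exact constant for [1, Example 3].

Several tools come from earlier work. The feedback is a form of disturbance feedback [9], and its correction terms are built by the moment method [10]. The constant $\kappa_s$ comes from a constrained equilibrium problem of the type introduced by Lax and Levermore [11]. Such problems were applied to rational functions on discrete sets in [12]. We write the solution as a superposition of measures, in the manner of [13]. The proof of Theorem 6 adapts the dimension count of [7], [8]. To my knowledge, the critical horizons and the sharp growth laws behind them are new.

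Section II fixes the notation. Section III reduces the problem to two gains of the limit system. Section IV computes these gains for power-law spectra. Section V treats two graphons from [1], and Section VI concludes.

## II. Mathematical preliminaries

The norm and inner product of $L^2_{[0,1]}$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. For $u:[0,T]\to\mathbb R^m$, let $\|u\|_0$ be the sum of the measures of the sets $\{u_j\ne0\}$. Put $\|u\|_1=\sum_j\int_0^T|u_j|\,dt$ and $\|u\|_\infty=\max_j\operatorname{ess\,sup}|u_j|$. The set of admissible controls is $\mathcal U=\{u:\|u\|_\infty\le1\}$.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We assume that $W$ is not zero almost everywhere. The operator
$$(Ax)(\alpha)=\int_0^1W(\alpha,\beta)x(\beta)\,d\beta$$
is compact and self-adjoint, with $\|A\|_{\rm op}\le1$. Its positive eigenvalues are $\rho_1\ge\rho_2\ge\cdots$, with orthonormal eigenvectors $\phi_k$. Their closed span is denoted by $X_+$.

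As in [1], vectors in $\mathbb R^n$ are identified with step functions on the uniform partition of $[0,1]$ into $n$ intervals. The orthogonal projection onto these functions is $\Pi_n$. An undirected network with $n$ nodes and weights in $[0,1]$ defines a step graphon. Its operator $A^{[n]}$ acts on step functions as the adjacency matrix divided by $n$, and it vanishes on their orthogonal complement.

## III. Sparse graphon control on growing horizons

### A. Problem formulation

Fix $\lambda>0$ and $b_1,\dots,b_m,x_0,x_f\in L^2_{[0,1]}$, and put $Bu=\sum_jb_ju_j$. The limit system and its costs are
$$\dot x=Ax+Bu,\quad x(0)=x_0,\qquad J_i(u)=\|u\|_i+\lambda\|x(T)-x_f\|^2\quad(i=0,1).$$
The sparse optimal value is $V(T)=\inf_{\mathcal U}J_0$. A network is specified by $A^{[n]}$ and step functions $b_j^{[n]},x_0^{[n]},x_f^{[n]}$. Its costs $J_i^{[n]}$ and its value $V^{[n]}(T)$ are defined in the same way.

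We attach a rate to the convergence assumed in [1].

**Assumption 1.** There are $\varepsilon_n>0$ with $\varepsilon_n\to0$ such that $\|A^{[n]}-A\|_{\rm op}$, $\|b_j^{[n]}-b_j\|$, $\|x_f^{[n]}-x_f\|$, and $\|\Pi_nx_0-x_0\|$ are at most $\varepsilon_n$.

Convergence of graphons in cut norm and in operator norm are equivalent [1, (15)], so such $\varepsilon_n$ exist under [1, Assumption 3]. Put $L_n=\log(1/\varepsilon_n)$. We call a sequence of initial states *accurate* if $\|x_0^{[n]}-x_0\|\le\varepsilon_n^{1-o(1)}$.

**Assumption 2.** There are $\vartheta\in[0,1)$ and $\bar J<\infty$ such that, for every $T$, some control $\hat u$ satisfies $\|\hat u\|_\infty\le\vartheta$ and $J_1(\hat u)\le\bar J$.

This holds with $\hat u=0$ whenever $x_0\perp X_+$. In particular it holds for $x_0=0$, as in Examples 1 and 3 of [1].

**Problem 1.** Find how fast the horizons $T_n$ may grow while
$$V^{[n]}(T_n)-V(T_n)\to0,\qquad J_0^{[n]}(u^{[n]})-V^{[n]}(T_n)\to0,\tag{1}$$
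where $u^{[n]}$ is generated by a controller designed on the limit system.

We call $T_c(L)$ a *critical horizon* if the following hold for every $\delta\in(0,1)$ and every sequence of networks satisfying Assumption 1.

- **(C1)** If $T_n\le(1-\delta)T_c(L_n)$, then there are state feedback laws that achieve (1) for all accurate initial states. They depend only on the limit system, $\varepsilon_n$, and $T_n$.
- **(C2)** If $T_n\ge(1+\delta)T_c(L_n)$, then $V^{[n]}(T_n)\to\infty$ for some accurate initial states.

### B. Analysis on feedforward and feedback controls

We begin with two elementary lemmas.

**Lemma 1.** Let $\tilde A$ be bounded and self-adjoint, and let $P$ be its spectral projection onto $(0,\infty)$. If $\dot x=\tilde Ax+w$ on $[0,T]$, then
$$\max_t\|x(t)\|\le\|x(0)\|+\|Px(T)\|+\int_0^T\|w(t)\|\,dt.\tag{2}$$
Consequently, there is $C_0$, independent of $T$, such that the limit system satisfies
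$$\max_t\|x(t)\|+\|u\|_1\le C_0(1+J_1(u)).\tag{3}$$
The same bound holds with $J_1^{[n]}$ for every network whose vectors $b_j^{[n]},x_0^{[n]},x_f^{[n]}$ are within distance one of their limits.

*Proof.* Solve for $(I-P)x$ forward from time $0$, and for $Px$ backward from time $T$. Both propagators are contractions, which gives (2). Then (3) follows from $\|u\|_1\le J_1(u)$ and $\|x(T)\|\le\|x_f\|+(J_1(u)/\lambda)^{1/2}$. ∎

Divide $[0,T]$ into intervals $I_i=[t_{i-1},t_i)$ of equal length $h\le1$. The *pulse modulation* $u$ of $w\in\mathcal U$ is defined as follows. The component $u_j$ equals the sign of $\int_{I_i}w_j$ on the initial part of $I_i$ of length $|\int_{I_i}w_j|$, and it is zero on the rest of $I_i$. Since $\int_{I_i}(u-w)=0$ and $\|e^{A\tau}-I\|_{\rm op}\le2h$ for $0\le\tau\le h$, we have
$$\|u\|_0\le\|w\|_1,\qquad\Big\|\int_{I_i}e^{A(t_i-t)}B(u-w)\,dt\Big\|\le4h^2\sum_j\|b_j\|.\tag{4}$$

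**Lemma 2.** We have $V(T)=\min_{\mathcal U}J_1$. In particular, $V(T)\le\bar J$ under Assumption 2.

*Proof.* The minimum exists because $J_1$ is convex and continuous on $L^2$, and $\mathcal U$ is weakly compact. We have $J_1\le J_0$ on $\mathcal U$. For the reverse inequality, modulate a minimizer and let $h\to0$ in (4). ∎

The next result gives the exact range of feedforward control.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold, and let $\delta\in(0,1)$.

1. If $T_n\le(1-\delta)L_n/\rho_1$, then any admissible controls with $J_0(u^{[n]})-V(T_n)\to0$ satisfy (1) for all accurate initial states.
2. If $T_n\ge(1+\delta)L_n/\rho_1$, then for any controls $u^{[n]}$ there are accurate initial states with $J_0^{[n]}(u^{[n]})\to\infty$.

*Proof.* See Appendix A. ∎

The performance of feedback is governed by the gain
$$\Gamma(T)=\sup_{\|\xi\|\le1}\ \inf_{v\in L^\infty}\ \max\Big\{\|v\|_\infty,\ \max_{0\le t\le T}\|y(t)\|\Big\},\qquad\dot y=Ay+Bv,\quad y(0)=\xi.$$
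It is nondecreasing and satisfies $1\le\Gamma(T)\le e^{\rho_1T}$.

**Theorem 1.** Suppose that Assumption 2 holds. There is $C$, independent of $T$ and of the network, with the following property. Let $\|A^{[n]}-A\|_{\rm op}$, $\|b_j^{[n]}-b_j\|$, $\|x_0^{[n]}-x_0\|$, and $\|x_f^{[n]}-x_f\|$ be at most $\varepsilon>0$, and suppose that
$$\Delta:=\varepsilon(1+T)^2\Gamma(T)\le1/C.$$
Then $|V^{[n]}(T)-V(T)|\le C\Delta$. Moreover, a sampled-data state feedback with values in $\{0,\pm1\}^m$ achieves $J_0^{[n]}(u)\le V^{[n]}(T)+C\Delta$. It depends only on the limit system, $\varepsilon$, and $T$.

*Proof.* Put $R=C_0(2+\bar J)+1$, take a grid with $h\le\varepsilon$, and let $x$ denote the state of the network. Let $w$ be admissible, and let the applied control $u$ be either $w$ or its pulse modulation. Define $\xi_0=x_0^{[n]}-x_0$ and
$$\xi_i=x(t_i)-e^{Ah}x(t_{i-1})-\int_{I_i}e^{A(t_i-t)}Bw\,dt.\tag{5}$$
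Variation of constants gives
$$\xi_i=\int_{I_i}e^{A(t_i-t)}\big[(A^{[n]}-A)x+(B^{[n]}-B)u+B(u-w)\big]dt.$$
If $\|x(t_{i-1})\|\le R$, then $x$ is bounded by a constant on $I_i$, and (4) yields $\|\xi_i\|\le C_1\varepsilon h$. Here and below, the constants $C_i$ do not depend on $T$ or on the network.

Set $\eta=2\Gamma(T)\varepsilon(1+C_1T)$ and $\eta'=\eta/(1-\vartheta)$. If $C$ is large, then $\eta'\le1$. For each $\xi_i$, choose a solution of $\dot y_i=Ay_i+Bv_i$ on $[t_i,T]$ with $y_i(t_i)=\xi_i$, such that $\|v_i\|_\infty$ and $\max_t\|y_i(t)\|$ are at most $2\Gamma(T)\|\xi_i\|$. Put $v_i=0$ before $t_i$. As long as $\|x(t_l)\|\le R$ for all $l<i$, we have
$$2\Gamma(T)\sum_{l\le i}\|\xi_l\|\le\eta.\tag{6}$$

We first construct the feedback. Let $\bar u$ minimize $J_1$ on $\mathcal U$, and let $x^\circ$ be the limit state under $u^\circ=(1-\eta')\bar u+\eta'\hat u$. Convexity and (3) give
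$$\|u^\circ\|_\infty\le1-\eta,\qquad J_1(u^\circ)\le\min\{\bar J,\ V(T)+\eta'\bar J\},\qquad\|x^\circ(t)\|\le R-1.$$
At time $t_i$, the controller computes $\xi_i$ from the measured states. On $I_{i+1}$ it applies the pulse modulation of $w=u^\circ+\sum_{l\le i}v_l$. Induction using (5) and (6) shows that
$$x(t_i)=x^\circ(t_i)+\sum_{l\le i}y_l(t_i),$$
that $\|x(t_i)\|\le R$, and that $w$ is admissible on $I_{i+1}$. Thus $\|x(T)-x^\circ(T)\|\le\eta$ and $\|u\|_0\le\|u^\circ\|_1+mT\eta$. Since $\varepsilon\le\eta$, we obtain
$$V^{[n]}(T)\le J_0^{[n]}(u)\le V(T)+C_2(1+T)\eta.\tag{7}$$

We next bound $V(T)$. If $C$ is large, (7) shows that $V^{[n]}(T)$ is the infimum over those $u\in\mathcal U$ with $J_0^{[n]}(u)\le\bar J+1$. For such a control, $\|x(t)\|\le R$ by Lemma 1. Use (5) with $w=u$. The control $\tilde u=u-\sum_lv_l$ steers the limit system from $x_0$ to $x(T)-\sum_ly_l(T)$. By (6),
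$$\|\tilde u\|_\infty\le1+\eta,\qquad J_1(\tilde u)\le J_0^{[n]}(u)+C_3(1+T)\eta.$$
The control $(1-\eta')\tilde u+\eta'\hat u$ is admissible. Lemma 2 and convexity therefore give $V(T)\le J_1(\tilde u)+\eta'\bar J$. Taking the infimum over $u$ yields $V(T)\le V^{[n]}(T)+C_4(1+T)\eta$. Together with (7), this proves both claims. ∎

### C. Analysis on lower bounds

A lower bound comes from a direction that grows while the inputs hardly affect it. For a unit vector $p\in X_+$, define
$$\gamma(p,T)=\max\Big\{\|e^{-AT}p\|,\ \max_j\sup_{t\ge0}|(e^{-At}p,b_j)|\Big\},\qquad\gamma(T)=\inf_p\gamma(p,T).$$

**Theorem 2.** Let $\|A^{[n]}-A\|_{\rm op}$ and $\|b_j^{[n]}-b_j\|$ be at most $\varepsilon\le1$, and let $x_0^{[n]},x_f^{[n]}$ be within distance one of their limits. Take a unit vector $p\in X_+$ and $0<T'\le T$, and put $\tau=\gamma(p,T')+\varepsilon(1+T')$. Then
$$|(p,x_0^{[n]})|\le C_0\tau\,(1+V^{[n]}(T)),\qquad\|p-\Pi_np\|\le\tau.\tag{8}$$
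In addition, the limit system satisfies
$$(1+mT)\,\gamma(T)\,\Gamma(T)\ge1.\tag{9}$$

*Proof.* For any solution of $\dot x=A^{[n]}x+B^{[n]}u$ in $L^2_{[0,1]}$, we have
$$\frac d{dt}(e^{-At}p,x)=\big(e^{-At}p,\ (A^{[n]}-A)x+(B^{[n]}-B)u+Bu\big).$$
Integrating over $[0,T']$ and using $\|e^{-At}p\|\le1$ gives
$$|(p,x(0))|\le\tau\big(\max_t\|x(t)\|+\|u\|_1\big).\tag{10}$$
The first bound in (8) follows from Lemma 1 and $J_1^{[n]}\le J_0^{[n]}$. The second follows by applying (10) to $u=0$ and the constant solution $x=p-\Pi_np$. Finally, (10) holds for the limit system with $\varepsilon=0$. Taking $x(0)=p$ and $T'=T$ gives (9). ∎

Theorems 1 and 2 reduce Problem 1 to the growth of the two gains.

**Theorem 3.** Let $\Lambda(T)=(cT)^\theta$ with $c,\theta>0$, and let $T_c(L)=L^{1/\theta}/c$ be its inverse.

1. If Assumption 2 holds and $\log\Gamma(T)\le(1+o(1))\Lambda(T)$ as $T\to\infty$, then (C1) holds.
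2. If $\log(1/\gamma(T))\ge(1-o(1))\Lambda(T)$ as $T\to\infty$, then (C2) holds.

*Proof.* For 1), apply Theorem 1 with $\varepsilon=\max\{\varepsilon_n,\|x_0^{[n]}-x_0\|\}$, which the controller knows at time zero. Since $\Gamma$ is nondecreasing, we have $\Delta\le\varepsilon_n^{1-(1-\delta)^\theta-o(1)}\to0$.

For 2), put $T_n'=(1+\delta)T_c(L_n)$ and $\tau_n=\varepsilon_n(2+T_n')$. For large $n$, there is a unit vector $p_n\in X_+$ with $\gamma(p_n,T_n')\le\varepsilon_n$. The initial states
$$x_0^{[n]}=\Pi_nx_0\pm L_n\tau_n\Pi_np_n$$
are accurate. For one of the two signs,
$$|(p_n,x_0^{[n]})|\ge L_n\tau_n\|\Pi_np_n\|^2\ge L_n\tau_n(1-\tau_n^2),$$
where the last step uses the second bound in (8). The first bound now gives $1+V^{[n]}(T_n)\ge L_n(1-\tau_n^2)/C_0\to\infty$. ∎

## IV. Critical horizons for power-law spectra

### A. Assumptions and constants

**Assumption 3.** The operator $A$ has infinitely many positive eigenvalues, and there are $a,s,\sigma>0$ such that:

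- (A1) $k^s\rho_k\to a$.
- (A2) $\log(\rho_k/\rho_{k+1})\ge\sigma/k$ for all $k$.

**Assumption 4.** For an integer $d\ge1$, the span of $b_1,\dots,b_m$ contains vectors $c_1,\dots,c_d$ with $(c_i,\phi_k)=0$ whenever $k\not\equiv i\pmod d$. The remaining coefficients $\beta_k=(c_i,\phi_k)$, $k\equiv i\pmod d$, are nonzero and satisfy $\log|\beta_k|=o(k)$.

For $m=d=1$, these assumptions give a quantitative form of the controllability condition in [1, Proposition 1], imposed only on the unstable modes.

Put $\nu=1/s$ and define
$$Z=\int_0^{\pi/2}\cos^{\nu+1}\theta\,d\theta,\qquad q=\frac{\pi}{(1+s)Z},$$
$$H(z)=(\nu+1)\int_1^\infty\Big(z-\sqrt{(z^2-r^2)_+}\Big)r^{-\nu-2}\,dr\qquad(z\ge0).$$
The expression in large parentheses lies between $0$ and $\min\{z,r^2/z\}\le r$. Hence $H$ is continuous and tends to zero at $0$ and at $\infty$. Also $H(z)\le z$, with equality for $z\le1$. Its maximum $H_*\ge1$ is therefore attained at some $z_*\ge1$. Set
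$$\kappa_s=q^sH_*^{1+s},\qquad\Lambda_d(T)=\Big(\frac{\kappa_saT}{d^s}\Big)^{1/(1+s)}.\tag{11}$$

### B. Analysis

The following lemma selects the modes that the controller cancels exactly. The same selection will give the lower bound. Write $g(y,z)=\log|(y+z)/(y-z)|$ for $y,z>0$.

**Lemma 3.** Suppose that Assumption 3 holds. Let $\mathcal R\subset\mathbb N$ be a residue class modulo $d$, let $\eta>0$, and write $\Lambda=\Lambda_d(T)$. There is $M$ such that, for all large $T$, some set $S\subset\mathcal R\cap[1,M\Lambda]$ has the following properties, where
$$D_k=\sum_{j\in S\setminus\{k\}}g(\rho_j,\rho_k).$$

1. $D_k\le\min\{T\rho_k,\Lambda\}+\eta\Lambda$ for every $k\in\mathbb N$.
2. $D_k\ge T\rho_k-\eta\Lambda$ and $T\rho_k\le(1+\eta)\Lambda$ for every $k\in\mathcal R\setminus S$.
3. $D_k\ge(1-\eta)\Lambda$ for some $k\in S$.

*Proof.* See Appendix B. ∎

**Theorem 4.** Under Assumptions 3 and 4, we have $\log\Gamma(T)\le(1+o(1))\Lambda_d(T)$.

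*Proof.* Fix $\eta>0$, let $\|\xi\|\le1$, and write $\xi_k=(\xi,\phi_k)$. The estimates below hold for large $T$, uniformly in $\xi$. Within $X_+$, each $c_i$ acts on one residue class only. It therefore suffices to construct one scalar input for each class $\mathcal R$.

Take $S$ from Lemma 3. For $k\in S$, define
$$Q_k(z)=\prod_{j\in S\setminus\{k\}}\frac{z-\rho_j}{z+\rho_j},\qquad F_k(z)=\Big(\frac{2\rho_k}{z+\rho_k}\Big)^2\frac{Q_k(z)}{Q_k(\rho_k)}.$$
Then $F_k(\rho_k)=1$, and $F_k(\rho_j)=0$ for the other $j\in S$. The function $F_k$ is the Laplace transform of a real, exponentially decaying function $v_k$. We have $|Q_k|=1$ on the imaginary axis and $|Q_k(\rho_k)|=e^{-D_k}$. Fourier inversion thus gives $\|v_k\|_\infty\le2\rho_ke^{D_k}\le2e^{D_k}$.

For $l\in\mathcal R\setminus S$, condition (A2) gives $e^{g(\rho_k,\rho_l)}\le\coth(\sigma/(2k))\le1+2k/\sigma$. Hence
$$|F_k(\rho_l)|\le4(1+2k/\sigma)\,e^{D_k-D_l}.\tag{12}$$

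Take $v=-\sum_{k\in S}\xi_kv_k/\beta_k$, with Laplace transform $F$. Assumption 4 gives $\max_{k\le M\Lambda}|\beta_k|^{-1}\le e^{o(\Lambda)}$. By property 1),
$$E:=\sum_{k\in S}\frac{e^{D_k}}{|\beta_k|}\le e^{(1+2\eta)\Lambda},\qquad\|v\|_\infty\le2E.$$
For $l\in\mathcal R$, the coordinate $y_l=(y,\phi_l)$ satisfies
$$y_l(T)=e^{\rho_lT}\big(\xi_l+\beta_lF(\rho_l)\big)-\beta_l\int_T^\infty e^{-\rho_l(t-T)}v(t)\,dt.\tag{13}$$
The first term vanishes for $l\in S$. For $l\notin S$, it is at most $e^{(1+4\eta)\Lambda}(|\xi_l|+|\beta_l|)$ in absolute value, by (12) and property 2). If $\rho_lT\ge1$, the second term is at most $2TE|\beta_l|$. If $\rho_lT<1$, we replace (13) by the direct bound $|y_l(T)|\le e\,(|\xi_l|+2TE|\beta_l|)$. In every case,
$$|y_l(T)|\le e^{(1+5\eta)\Lambda}(|\xi_l|+|\beta_l|).$$

Since $\sum_l\beta_l^2\le\sum_i\|c_i\|^2$, the projection of $y(T)$ onto $X_+$ has norm $O(e^{(1+5\eta)\Lambda})$. The $m$ actual inputs are fixed linear combinations of the $d$ scalar inputs, so they are $O(E)$. Now (2) gives $\Gamma(T)\le e^{(1+6\eta)\Lambda}$, and $\eta$ was arbitrary. ∎

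For one input, this bound is attained. The following is the main result of the section.

**Theorem 5.** Let $m=1$, and suppose that Assumptions 3 and 4 hold with $d=1$. Then
$$\log\Gamma(T)\sim\log\frac1{\gamma(T)}\sim(\kappa_saT)^{1/(1+s)}\qquad(T\to\infty).$$
If Assumption 2 also holds, then
$$T_c(L)=\frac{L^{1+s}}{\kappa_sa}$$
is a critical horizon.

*Proof.* We may take $c_1=b_1$. Fix $\eta>0$, take $S$ from Lemma 3 with $\mathcal R=\mathbb N$, and put $\mu_k=1/\rho_k\ge1$. Define
$$\Phi(\zeta)=\frac1{(1+\zeta)^2}\prod_{j\in S}\frac{\zeta+\mu_j}{\zeta-\mu_j}.\tag{14}$$
Since $g(\mu_j,\mu_k)=g(\rho_j,\rho_k)$, the residue $r_k$ of $\Phi$ at $\mu_k$ has absolute value $2\mu_k(1+\mu_k)^{-2}e^{D_k}$. Therefore
$$\tfrac12\rho_ke^{D_k}\le|r_k|\le2\rho_ke^{D_k}\qquad(k\in S).\tag{15}$$

For $t\ge0$, the function $e^{-t/\zeta}$ is analytic and bounded by one in the open right half-plane. Apply the residue theorem to $\Phi(\zeta)e^{-t/\zeta}$ to the right of a vertical line, and move the line to the imaginary axis. Dominated convergence gives
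$$\Big|\sum_{k\in S}r_ke^{-\rho_kt}\Big|\le\frac1{2\pi}\int_{\mathbb R}\frac{dy}{1+y^2}=\frac12.$$
Hence $p=\sum_{k\in S}(r_k/\beta_k)\phi_k$ satisfies $|(e^{-At}p,b_1)|\le1/2$ for all $t\ge0$.

For large $T$, property 1) and (15) give $\|e^{-AT}p\|\le e^{2\eta\Lambda}$. Property 3) gives $\|p\|\ge e^{(1-2\eta)\Lambda}$, because $|\beta_k|\le\|b_1\|$ and $\rho_k\ge e^{-o(\Lambda)}$ on $S$. Normalizing $p$ yields $\gamma(T)\le e^{-(1-4\eta)\Lambda}$.

Together with Theorem 4 and (9), this proves the asymptotic formula. The last claim follows from Theorem 3. ∎

We next show that no choice of input vectors improves the exponent.

**Theorem 6.** Suppose that (A1) holds, and put $\kappa_s'=\big((1-2^{-1/s})\log3\big)^s$. For arbitrary $b_1,\dots,b_m\in L^2_{[0,1]}$, statement (C2) holds with
$$T_c(L)=\frac{m^sL^{1+s}}{\kappa_s'a}.$$
If (A2) also holds and $x_0\perp X_+$, then there are $m$ input vectors for which (C1) holds with $T_c(L)=m^sL^{1+s}/(\kappa_sa)$.

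*Proof.* Put $\Lambda=(\kappa_s'aT/m^s)^{1/(1+s)}$ and $\rho=\Lambda/T$. By (A1), the number of eigenvalues in $[\rho,2\rho]$ is
$$N=(1+o(1))(1-2^{-1/s})(a/\rho)^{1/s}=(1+o(1))\frac{m\Lambda}{\log3}.$$
Let $\ell=\lfloor(N-1)/m\rfloor$. The span of the corresponding eigenvectors contains a unit vector $p$ orthogonal to the $m\ell<N$ vectors $A^ib_j$, $0\le i<\ell$.

For every $t\ge0$, we have $|e^{-zt}|\le1$ on the disc with center and radius $3\rho/2$. By Cauchy's estimates, the Taylor polynomial of degree $\ell-1$ at the center approximates $e^{-zt}$ on $[\rho,2\rho]$ with error at most $\frac323^{-\ell}$. Thus
$$\gamma(p,T)\le\max\Big\{e^{-\Lambda},\ \tfrac32\,3^{-\ell}\max_j\|b_j\|\Big\}\le e^{-(1-o(1))\Lambda},$$
and Theorem 3 gives (C2).

For the second claim, take $b_j=\sum_{k\equiv j\ (\mathrm{mod}\ m)}\phi_k/k$. These vectors satisfy Assumption 4 with $d=m$, so Theorems 3 and 4 apply. ∎

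## V. Example

### A. The threshold network

Example 3 of [1] has $W=\mathbf 1_{\{\alpha+\beta\le1\}}$, $x_0=0$, $x_f(\alpha)=\sqrt{1-\alpha^2}$, and
$$b_1=\mathbf 1_{[0,1/4)},\qquad b_2=\mathbf 1_{[1/4,3/4)},\qquad b_3=\mathbf 1_{[3/4,1]}.$$
The orthonormal basis $\sqrt2\cos((2i+1)\pi\alpha/2)$, $i\ge0$, diagonalizes $A$ with eigenvalues $2(-1)^i/((2i+1)\pi)$. Therefore
$$\mu_k=\frac1{\rho_k}=\frac\pi2+2\pi(k-1),\qquad\phi_k(\alpha)=\sqrt2\cos(\mu_k\alpha),$$
and Assumption 3 holds with $s=1$ and $a=1/(2\pi)$.

Let $\omega=0.27846\ldots$ be the positive root of $\omega e^{1+\omega}=1$.

**Theorem 7.** We have $\kappa_1=8\omega$. For every $\lambda>0$, the three-input system above has the critical horizon
$$T_c(L)=\frac{\pi}{2\omega}L^2=5.64\ldots\times L^2.$$
With any one of the three inputs alone, the critical horizon is half of this.

*Proof.* For $s=1$, we have $Z=\pi/4$ and $q=2$. For $z=\cosh y$ with $y\ge0$, the substitution $r=z/\cosh y'$ gives
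$$H(\cosh y)=e^{-y}+\frac y{\cosh y},\qquad\frac d{dy}H(\cosh y)=\frac{\sinh y}{\cosh^2y}\Big(\frac{1+e^{-2y}}2-y\Big).$$
The last factor is strictly decreasing and vanishes when $e^{-2y}=\omega$. At that point $y/\cosh y=e^{-y}$. Hence $H_*=2\sqrt\omega$ and $\kappa_1=8\omega$.

We have $(\mathbf 1_{[0,y]},\phi_k)=\sqrt2\rho_k\sin(y\mu_k)$, $\sin\mu_k=1$, and $\sin(3\mu_k/4)=\cos(\mu_k/4)$. The coefficients of $b_1,b_2,b_3$ are thus $\sqrt2\rho_k$ times
$$\sin\frac{\mu_k}4,\qquad\cos\frac{\mu_k}4-\sin\frac{\mu_k}4,\qquad1-\cos\frac{\mu_k}4.$$
These factors are periodic in $k$ and never vanish. Theorem 5 gives the single-input horizon $\pi L^2/(4\omega)$.

For three inputs, put $\chi(\zeta)=\zeta/4-\pi/8$, so that $\chi(\mu_k)=(k-1)\pi/2$. The span of the inputs has a basis $c_1,c_2,c_3$ with
$$(c_i,\phi_k)=\rho_k\Theta_i(\mu_k),\qquad(\Theta_1,\Theta_2,\Theta_3)=(\cos\chi,\ \sin\chi,\ 1).$$
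The vectors $c_1,c_2$ satisfy Assumption 4 with $d=2$. By Theorem 4, $\log\Gamma(T)\le(1+o(1))\Lambda$, where $\Lambda=\Lambda_2(T)=(2\omega T/\pi)^{1/2}$.

It remains to show that $c_3$ does not improve this rate. Fix $\eta>0$, take $S$ from Lemma 3 for the class of odd integers, and define $\Phi$ by (14). In the right half-plane, $\Psi=\Phi/\cos\chi$ has simple poles exactly at those $\mu_k$ for which $k\in S$ or $k$ is even. Let $r_k$ be the residues, and put $r_k=0$ for the other $k$. For $k\in S$, they satisfy (15). For even $k$,
$$|r_k|=4(1+\mu_k)^{-2}e^{D_k}\le4\rho_k^2e^{D_k}.\tag{16}$$

Recall that $|\cos(x+\mathrm iy)|^2=\cos^2x+\sinh^2y$ and $|\sin(x+\mathrm iy)|^2=\sin^2x+\sinh^2y$. It follows that $|\Theta_i/\cos\chi|\le2$ on the imaginary axis, on the lines $\operatorname{Re}\zeta=\mu_k$ with $k$ odd, and wherever $|\operatorname{Im}\zeta|$ is large. Also $\Phi(\zeta)=O(|\zeta|^{-2})$ at infinity.

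Integrate $\Theta_i(\zeta)\Psi(\zeta)e^{-t/\zeta}$ over rectangles that exhaust the right half-plane and have their right sides on those lines. Only the left side contributes in the limit, so
$$\Big|\sum_kr_k\Theta_i(\mu_k)e^{-\rho_kt}\Big|\le1\qquad(t\ge0,\ i=1,2,3).\tag{17}$$

Set $p=\sum_kr_k\mu_k\phi_k$. The series converges in $X_+$ by (16) and property 1) of Lemma 3. By (17), $|(e^{-At}p,c_i)|\le1$, so $|(e^{-At}p,b_j)|$ is bounded by an absolute constant. Properties 1) and 3) give
$$\|e^{-AT}p\|^2\le e^{2\eta\Lambda}\Big(4|S|+16\sum_k\rho_k^2\Big),\qquad\|p\|\ge\tfrac12e^{(1-\eta)\Lambda}.$$
Hence $\gamma(T)\le e^{-(1-3\eta)\Lambda}$ for large $T$. Theorem 3 completes the proof. ∎

For the $n$-node networks used in [1], Assumption 1 holds with $\varepsilon_n=2/\sqrt n$. Indeed, the Schur test gives $\|A^{[n]}-A\|_{\rm op}\le2/n$. Each input differs from its limit on a set of measure at most $2/n$. The target $x_f$ is monotone with variation one, so $\|\Pi_nx_f-x_f\|\le n^{-1/2}$.

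For initial errors of size $n^{-1/2+o(1)}$, the feedforward threshold is therefore $\frac\pi4\log n$, and the critical horizon is
$$\frac{\pi}{8\omega}(\log n)^2=1.41\ldots\times(\log n)^2.$$

### B. The Green kernel

Example 1 of [1] uses $W=\min\{\alpha,\beta\}(1-\max\{\alpha,\beta\})$ and $x_0=0$. Here $\rho_k=1/(\pi k)^2$ and $\phi_k=\sqrt2\sin(\pi k\alpha)$. The single input $b(\alpha)=\alpha$ has $|\beta_k|=\sqrt2/(\pi k)$. Theorem 5 gives the cubic critical horizon $\pi^2L^3/\kappa_2$.

The two inputs chosen in [1] are $\mathbf 1_{[0,0.5]}$ and $\mathbf 1_{(0.5,0.8]}$. Both are orthogonal to $\phi_{20}$, so they do not satisfy the controllability assumption of [1], contrary to what is stated there. Taking $p=\phi_{20}$ gives $\gamma(T)\le e^{-T/(400\pi^2)}$, and (C2) already holds with $400\pi^2L$. Thus the requirement in Assumption 4 that every unstable mode be reached cannot be dropped.

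## VI. Conclusion

Under the stated assumptions, state feedback extends the approximation theorem of [1] from horizons of order $\log(1/\varepsilon)$ to horizons of order $(\log(1/\varepsilon))^{1+s}$, and no control extends it further. The leading constant has been found for one input and for the three-input threshold network. For general $m$, the best horizon over all input vectors has been determined only up to a factor that depends on $s$.

The constants refer to network errors in operator norm. The divergence in (C2) is produced by a vanishing error in the initial state, which [1, Assumption 3] permits. The feedback uses the full state and a sampling period of order $\varepsilon$, and its number of switchings has not been optimized.

## References

[1] T. Ikeda and M. Nagahara, "Sparse optimal control for infinite-dimensional linear systems with applications to graphon control," arXiv:2507.18030, 2025.

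[2] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: a paradigm of control effort minimization," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] S. Gao and P. E. Caines, "Graphon control of large-scale networks of linear systems," *IEEE Trans. Automat. Control*, vol. 65, 2020.

[4] T. Ikeda and K. Kashima, "Sparse actuator placement for infinite-dimensional networked systems: application to graphon-based control," arXiv:2612.43139.

[5] E. Bayraktar, Z. Cao, and J. Jian, "Long-time behavior and turnpike properties of linear-quadratic graphon mean field control problems," arXiv:2607.18000, 2026.

[6] R. Triggiani, "On the stabilizability problem in Banach space," *J. Math. Anal. Appl.*, vol. 52, 1975.

[7] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

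[8] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205, 2015.

[9] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[10] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[11] P. D. Lax and C. D. Levermore, "The small dispersion limit of the Korteweg–de Vries equation. I," *Comm. Pure Appl. Math.*, vol. 36, 1983.

[12] B. Beckermann and A. Gryson, "Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method," *Constr. Approx.*, vol. 32, 2010.

[13] V. S. Buyarov and E. A. Rakhmanov, "Families of equilibrium measures in an external field on the real axis," *Sb. Math.*, vol. 190, 1999.

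## Appendix A. Proof of Proposition 1

Apply the same $u\in\mathcal U$ to both systems. The difference $z=x^{[n]}-x$ satisfies
$$\begin{aligned}\dot z&=A^{[n]}z+(A^{[n]}-A)x+(B^{[n]}-B)u\\&=Az+(A^{[n]}-A)x^{[n]}+(B^{[n]}-B)u.\end{aligned}$$
If $J_0(u)\le\bar J+1$ or $J_0^{[n]}(u)\le\bar J+1$, then Lemma 1 shows that the forcing in one of these equations is $O(\varepsilon_n)$. Both semigroups have norm at most $e^{(\rho_1+\varepsilon_n)t}$. In case 1), it follows that
$$\|z(T_n)\|\le\varepsilon_n^{1-o(1)}(1+T_n)e^{(\rho_1+\varepsilon_n)T_n}\to0.$$
Thus $J_0^{[n]}(u)-J_0(u)\to0$ uniformly over these controls. Applying this to $u^{[n]}$ gives $V^{[n]}\le J_0^{[n]}(u^{[n]})=V+o(1)$. Applying it to near-minimizers of $J_0^{[n]}$ gives $V\le V^{[n]}+o(1)$. This proves (1).

In case 2), for large $n$, the operator $A^{[n]}$ has a unit step eigenvector $\psi_n$ with eigenvalue at least $\rho_1-\varepsilon_n$. Under the same control, the terminal states from $\Pi_nx_0\pm\varepsilon_n\psi_n$ are at distance at least $2\varepsilon_ne^{(\rho_1-\varepsilon_n)T_n}\to\infty$. For each $n$, choose the sign that gives the larger cost. ∎

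## Appendix B. Proof of Lemma 3

Put $G(t)=\log\coth(|t|/2)$, so that $g(y,z)=G(\log(y/z))$. The function $G$ is positive, integrable on $\mathbb R$, and decreasing in $|t|$.

*Step 1: the density of selected modes.* Define
$$f(x)=\frac1Z\int_{\arccos\min\{x^{-s},1\}}^{\pi/2}\cos^{\nu+1}\theta\,d\theta\qquad(x>0).$$
This function is continuous, takes values in $[0,1]$, and equals one on $(0,1]$. We claim that
$$U(x):=\int_0^\infty G\big(s\log(x'/x)\big)f(x')\,dx'=qH(x^{-s}).\tag{18}$$

For real $\zeta=(w+w^{-1})/2$ with $|w|\ge1$, we have the Fourier expansion
$$\log|\zeta-\cos\theta|=\log|w/2|-2\sum_{l\ge1}\operatorname{Re}(w^{-l})\frac{\cos l\theta}{l}.$$
Its first coefficient gives
$$\int_0^r\frac{g(y,z)\,y\,dy}{\sqrt{r^2-y^2}}=-r\int_0^\pi\cos\theta\,\log\Big|\frac zr-\cos\theta\Big|\,d\theta=\pi\Big(z-\sqrt{(z^2-r^2)_+}\Big).\tag{19}$$
The substitution $r=y/\cos\theta$ gives
$$\int_{\max\{1,y\}}^\infty\frac{y\,r^{-\nu-2}}{\sqrt{r^2-y^2}}\,dr=Z\,y^{-\nu-1}f(y^{-\nu}).\tag{20}$$
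In the integral defining $U$, substitute $x'=y^{-\nu}$ and put $z=x^{-s}$. Insert (20), exchange the integrals by Tonelli's theorem, and apply (19). The result is $\pi\nu H(z)/((\nu+1)Z)=qH(z)$, which proves (18).

For $M_0>1$, let $U_{M_0}$ be the integral in (18) restricted to $(0,M_0)$. In the variable $\log x$, it is the convolution of an integrable function with a bounded one, so it is continuous. Since $0\le U_{M_0}\le U$, both functions extend continuously to $[0,\infty]$ with value zero at the endpoints. By Dini's theorem, $U_{M_0}\to U$ uniformly as $M_0\to\infty$.

*Step 2: discretization.* Put $K=(daT/q)^{1/(1+s)}$. Then
$$\Lambda=\frac{KqH_*}d,\qquad Tak^{-s}=\frac\Lambda{H_*}\Big(\frac kK\Big)^{-s}.\tag{21}$$
List $\mathcal R$ as $k_1<k_2<\cdots$, let $N_i=\sum_{l\le i}f(k_l/K)$ with $N_0=0$, and define
$$S=\{k_i\le M_0K:\lfloor N_i\rfloor>\lfloor N_{i-1}\rfloor\}.$$
This set contains $\mathcal R\cap[1,K]$. For $k_i\le M_0K$, it has exactly $\lfloor N_i\rfloor$ elements up to $k_i$. Hence the measures with mass $d/K$ at each point $j/K$, $j\in S$, converge weakly to $f\,\mathbf 1_{(0,M_0)}\,dx$.

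We show that, for fixed $M_0$,
$$\sup_{k\in\mathbb N}\Big|\frac dKD_k-U_{M_0}(k/K)\Big|\to0\qquad(T\to\infty).\tag{22}$$
By compactness, it suffices to consider sequences along which $k/K\to x\in[0,\infty]$.

Condition (A2) implies $|\log(\rho_j/\rho_k)|\ge\sigma|\log(j/k)|$, and so $g(\rho_j,\rho_k)\le G(\sigma\log(j/k))$. This bound increases in $j$ for $j<k$ and decreases for $j>k$. Comparison with an integral gives, for $0\le x_1<x_2$,
$$\frac1K\sum_{\substack{x_1K\le j\le x_2K\\ j\ne k}}g(\rho_j,\rho_k)\le\int_{(x_1-1/K)_+}^{x_2+1/K}G\big(\sigma\log(x'K/k)\big)\,dx'.\tag{23}$$
The function $v\mapsto G(\sigma\log v)$ is locally integrable on $[0,\infty)$ and tends to zero at both ends. If $x=0$ or $x=\infty$, then (23) with $[x_1,x_2]=[0,M_0]$ shows that $D_k/K\to0$, as required.

Let $0<x<\infty$. By (23), the indices with $j/K\le\delta$ or $|j/K-x|\le\delta$ contribute an amount to $D_k/K$ whose upper limit tends to zero with $\delta$. For the remaining $j\in S$, condition (A1) gives
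$$g(\rho_j,\rho_k)-G\big(s\log(j/(Kx))\big)\to0$$
uniformly. Weak convergence, followed by $\delta\to0$, proves (22).

*Step 3: the three properties.* Write $z_k=(k/K)^{-s}$. Choose $M_0$ large and then $T$ large. From (18), (21), and (22),
$$\Big|D_k-\frac\Lambda{H_*}H(z_k)\Big|\le\frac{\eta\Lambda}2\qquad\text{for all }k\in\mathbb N.\tag{24}$$
By (A1) and (21), $T\rho_k=(1+o(1))\Lambda z_k/H_*$ uniformly for $k\ge\sqrt K$. For $k<\sqrt K$ and large $T$, monotonicity gives $T\rho_k\ge T\rho_{\lceil\sqrt K\rceil}\ge\Lambda$.

Property 1) now follows from (24) and $H(z)\le\min\{z,H_*\}$. If $k\in\mathcal R\setminus S$, then $k>K$, so $H(z_k)=z_k<1\le H_*$. This gives property 2).

For property 3), take the largest $k\in\mathcal R$ with $k\le z_*^{-1/s}K$. It belongs to $S$ because $z_*\ge1$, and it satisfies $H(z_k)\to H_*$. Finally, $S\subset[1,M\Lambda]$ with $M=dM_0/(qH_*)$. ∎
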